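# Optimal Exploration in Goal-Oriented Reinforcement Learning with Infinitely Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular regret bounds for the stochastic shortest path (SSP) problem grow with the number of states, although an agent that pays for every step should never see most of a large environment. We study SSPs with countably many states and arbitrary dynamics, in which an episode can be abandoned at cost $J$. We define the *growth* $N(L,\theta)$ as the size of the smallest set that no policy with cost-to-go at most $L$ leaves with probability above $\theta$. We introduce GROW, whose regret after $K$ episodes with $A$ actions is
$$\widetilde O\Big(J\sup_{0<\theta\le1}\min\big\{\theta K,\sqrt{\theta N(L,\theta)AK}\big\}\Big),\qquad L\approx J .$$
When the available actions may change between episodes, this rate is optimal for every environment separately, even among learners that are told how the agent moves. For a fixed task, an environment can be learned in polynomially many episodes if and only if its growth is polynomial. The proof rests on a new update rule, under which each state-action pair forgets its samples at random times.

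## 1. Introduction

We ask how much of its environment a goal-directed agent must explore. Mazes and games have huge or unbounded state spaces, but every step has a cost, so distant states should not matter. For deterministic problems the answer is classical: Dijkstra's algorithm only examines a ball around the start. We identify what replaces this ball when the dynamics are random and unknown.

Tarbouriech et al. (2020) gave the first no-regret algorithm for SSPs with loops. They also handled dead ends, using an action that ends the episode at cost $J$, and showed that $J$ can then replace the diameter. The number of states $S$ remained in their bound and in the later ones. With $B_\star$ the largest optimal value, the minimax rate is $B_\star\sqrt{SAK}$ (Rosenberg et al., 2020; Cohen et al., 2021). The sharpest upper bounds are $\widetilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ (Tarbouriech et al., 2021; Chen et al., 2021; Dann et al., 2023).

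Earlier attempts to avoid $S$ without function approximation fall into three groups. Autonomous exploration (Lim & Auer, 2012; Chen et al., 2023) allows countably many states, but only competes with policies confined to incrementally controllable states. State-free RL (Chen et al., 2024) has a finite horizon and pays for all states reachable with positive probability. Other work discards states using value estimates supplied in advance (Golowich & Moitra, 2022; Reboul & Halconruy, 2025).

The general problem raises three difficulties. **1)** An optimistic agent finds every new state attractive, so it may wander forever. **2)** The relevant states are unknown and are reached with probabilities of many different orders. **3)** With loops, the value estimates depend on the very samples they are averaged against. The usual remedy costs $S^2A$, which in our setting would change the exponent of $K$. Such burn-in terms have been removed for layered MDPs (Zhang et al., 2024), but they persist in recent bounds for MDPs with loops (Zhou et al., 2026).

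Our contributions are the following. **1)** We define the growth of an SSP (Sect. 3). **2)** We design GROW and bound its regret by the growth, against the unrestricted optimal policy (Thm. 1). **3)** We prove a matching lower bound for each individual environment, when the available actions may vary (Thm. 2). **4)** We characterize efficient learnability of fixed tasks (Thm. 3), and we remove the need for $J$ when the agent can return to the start (Thm. 4).

## 2. Stochastic Shortest Path with Countably Many States

An SSP $M$ has a countable set $\mathcal S$ of non-goal states, a goal $\bar s$, a start $s_0\in\mathcal S$ and a set $\mathcal A$ of $A$ actions. Each pair $z=(s,a)$ has a known cost $c(z)$ and an unknown next-state distribution $p_z$. We write $p_zV$ for the mean of $V$ under $p_z$. All value functions vanish at $\bar s$.

**Assumption 1.** All costs are at least a known $c_{\min}>0$.

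**Assumption 2.** In every state the agent may also *give up*, which ends the episode at a known cost $J\ge c_{\min}$.

Asm. 2 is the finite-penalty model of Kolobov et al. (2012). Dead ends are allowed, and the goal need not be reachable. We relax this assumption in Sect. 5.

**Learning problem.** In episode $k$, only the actions in $\mathcal A_k(s)\subseteq\mathcal A$ are *open* at $s$, as with road closures. These sets are chosen before the interaction and revealed when episode $k$ starts. The usual SSP problem is the case $\mathcal A_k\equiv\mathcal A$. The optimal value in episode $k$ satisfies (Puterman, 1994, Ch. 7)
$$V_k^\star(s)=\min\Big\{J,\ \min_{a\in\mathcal A_k(s)}\big[c(s,a)+p_{s,a}V_k^\star\big]\Big\}.$$
The regret $\Delta(\mathfrak A,K)$ of an algorithm $\mathfrak A$ is its total cost over $K$ episodes minus $\sum_kV_k^\star(s_0)$.

The letter $C$ denotes an absolute constant that may change between lines, and $x\lesssim y$ means $x\le Cy$.

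## 3. The Growth of an SSP

**Definition 1.** A *plan* is a map $\pi:\mathcal S\to\mathcal A\cup\{\text{stop}\}$, run until it stops (for free) or reaches $\bar s$. It is *$L$-affordable* if its expected cost is at most $L$ from every state. A finite set $E\ni s_0$ is an *$(L,\theta)$-enclosure* if every $L$-affordable plan started at $s_0$ visits $\mathcal S\setminus E$ with probability at most $\theta$. The *growth* $N(L,\theta)$ is the smallest size of such a set, and
$$\Psi(L,K):=\sup_{0<\theta\le1}\min\big\{\theta K,\ \sqrt{\theta N(L,\theta)AK}\big\}.$$

The growth is non-decreasing in $L$ and non-increasing in $\theta$. Since $N(L,1)=1$, we have $\sqrt K\le\Psi\le K$. The term indexed by $\theta$ is the regret of a contextual bandit with $N(L,\theta)$ contexts, played in a fraction $\theta$ of the episodes.

**Lemma 1.** The growth is finite and at most $|\mathcal S|$. Moreover:

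- (a) If the dynamics are deterministic and $\theta<1$, then $N(L,\theta)$ is the number of states within cost $L$ of $s_0$.
- (b) If $\mathcal S\subseteq\mathbb Z^d$, costs equal 1 and each move changes each coordinate by at most 1, then $N(L,\theta)\le(1+2\lceil2L\rceil\lceil\log_2(1/\theta)\rceil)^d$.

Standard optimism cannot exploit small growth. In an infinite one-way corridor with unit costs, $N(L,\theta)\le L+1$. Yet every state offers an untried action that might lead to the goal, so for $J>1$ an optimistic agent never finishes its first episode.

## 4. General SSP

### 4.1. The GROW Algorithm

GROW takes a slack $\kappa\in(0,1]$ and a confidence $\delta\in(0,1)$. It sets
$$T=\lceil 3KJ/c_{\min}\rceil,\qquad \iota=\lceil3\log(2AT/\delta)\rceil,\qquad n_0=\lceil C_0A\iota^3/\kappa^3\rceil,$$
where $C_0\ge2$ is an absolute constant fixed in App. F. In the algorithm and its analysis we rescale costs so that $J=1$. A *step* is the play of an action of $\mathcal A$.

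GROW keeps a finite set $\mathcal U$ of *admitted* states, initially $\{s_0\}$. Each pair $z\in\mathcal U\times\mathcal A$ has two lists of observed next states, a *record* and a *buffer*, both initially empty. Only the record is used for planning. Let $n(z)$ be its size and $\hat p_z$ its empirical distribution.

**Optimistic values.** In episode $k$, GROW uses the function $V$ with values in $[0,1]$ that vanishes outside $\mathcal U$ and satisfies, on $\mathcal U$,
$$V(s)=\min\Big\{1,\min_{a\in\mathcal A_k(s)}Q(s,a)\Big\},\qquad Q(z)=c(z)+\frac{n(z)}{n(z)+1}\big[\hat p_zV-b_z(V)\big]_+,\tag{1}$$
where
$$b_z(V)=\min_{0<\eta\le1/2}\Big\{\eta\,\mathrm{Var}_{\hat p_z}(V)+\frac{4\iota}{\eta\, n(z)}\Big\}.$$
If $n(z)=0$, then $Q(z)=c(z)$. Eq. (1) is the fixed-point equation of a contraction (App. C), and we assume it is solved exactly.

The monotone bonus follows Zhang et al. (2021), and the factor $n/(n+1)$ follows Tarbouriech et al. (2021). Optimistic values on the boundary of a growing set are familiar from heuristic search (Hansen & Zilberstein, 2001), and Chen et al. (2024) also admit states by counting visits.

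> **Algorithm 1 (GROW).** At each non-goal state $s$, apply the first rule that fits.
>
> 1. If $s\notin\mathcal U$, give up. If this is the $n_0$-th give-up at $s$, add $s$ to $\mathcal U$.
> 2. If the steps of all episodes so far have cost more than $2K$, give up.
> 3. If $V(s)=1$, give up.
> 4. Play an open action $a$ minimizing $Q(s,a)$, and append the next state to the buffer of $z=(s,a)$. With probability $\frac1{36(n(z)+1)}$, *refresh* $z$: delete its record, make the buffer the new record, and start an empty buffer.

We call a give-up *forced* under rules 1 and 2, and *voluntary* under rule 3. Every step taken costs less than 1. By rule 2, the steps cost at most $3K$ in total, so there are at most $T$ of them.

### 4.2. Regret Analysis of GROW

**Theorem 1.** Under Asm. 1 and 2, with probability at least $1-\delta$,
$$\Delta(\mathrm{GROW},K)\le C\kappa^{-4}\iota^4\,J\,\Psi\big((1+\kappa)J,K\big).$$

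**Dependency on the environment.** GROW does not know the growth. In any maze as in Lem. 1(b), whatever its walls, noise and traps, the regret is $\widetilde O(J^{1+d/2}\sqrt{AK})$ for fixed $d$. If $N(L,\theta)$ is of order $\theta^{-\beta}$, the rate in $K$ is $\sqrt K$ for $\beta\le1$ and $K^{\beta/(1+\beta)}$ for $\beta>1$.

**Finite SSP.** With $S$ states, the bound is at most $\widetilde O(J\sqrt{SAK})$ for all $K$, with no $S^2A$ term. This is needed for the rates above: for $\beta=1$, an additive $N^2$ would turn $\sqrt K$ into $K^{2/3}$.

**Optimality in every environment.** Fix any SSP $M$. Add $A$ *finishing actions* of cost $c_{\min}$ at each state. Finishing action $a$ at $s$ leads to a new dead-end state with probability $f(s,a)$, and to the goal otherwise. Call the result $M_f$. Let $\mathfrak R_M(J,K)$ be the minimax expected regret over all $f$ and all sequences of open sets, for learners that know $M$ entirely. Thus only $f$ has to be learned.

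**Theorem 2.** For every $M$ with $A\ge2$, every $\kappa\in(0,1/2]$, $J\ge4c_{\min}/\kappa$ and $K\ge1$,
$$\frac{\kappa}{100}\,J\,\Psi\big((1-\kappa)J,K\big)\ \le\ \mathfrak R_M(J,K)\ \le\ C\kappa^{-4}\iota^4\,J\,\Psi\big((1+\kappa)J,K\big),$$
where $\Psi$ is computed in $M$ and $\delta=1/(2K)$. GROW attains the upper bound without knowing the dynamics of $M$.

Up to logarithms and the slack $\kappa$, knowing the dynamics therefore does not lower the minimax regret in any environment. The slack costs only a constant factor whenever $N(3L,\theta)\lesssim N(L,\theta)$.

### 4.3. Proof Sketch of Thm. 1

Complete proofs are in the appendix. Number the steps by $t$. Step $t$ plays the pair $z_t$ at state $s_t$, with distribution $p_t$, record size $n_t$, optimistic value $V_t$ and optimal value $V_t^\star$. Put
$$\bar n_t=n_t+1,\quad U_t=V_t^\star-V_t,\quad \sigma_t^2=\mathrm{Var}_{p_t}(V_t^\star),\quad g_t=c(z_t)+p_tV_t^\star-V_t^\star(s_t)\ge0 .$$
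Let $G=\sum_tg_t$ be the total gap, $F$ the number of uses of rule 1, and $m$ the final value of $A|\mathcal U|$. Finally, let
$$\lambda=\frac\kappa{22},\qquad v(z)=\sum_{t:z_t=z}\sigma_t^2,\qquad \mathcal E=\iota\sum_z\sqrt{v(z)}+\frac{\iota^3m}\kappa .$$
The statements of this subsection hold together with probability at least $1-\delta$. The constants in the lemmas do not depend on $n_0$.

**Bound on the Bellman errors.** For a record $y_1,\dots,y_n$ of a pair $z$ and a function $U$ with values in $[-1,1]$, write $\tilde U=U-p_zU$. The *overfit* of the record on $U$ is
$$\phi=\Big[\sum_{i=1}^n\big(\lambda\tilde U(y_i)+\lambda^2\tilde U(y_i)^2-3\lambda^2\,\mathrm{Var}_{p_z}(U)\big)\Big]_+.\tag{2}$$
Let $\phi_t$ be the overfit of the record of $z_t$ on $U_t$.

**Lemma 2.** At all times $V\le V_k^\star$. At every step,
$$c(z_t)+p_tV_t-V_t(s_t)\le3\lambda\,\mathrm{Var}_{p_t}(U_t)+e_t,\qquad e_t:=C\Big(\sigma_t\sqrt{\frac{\iota}{\bar n_t}}+\frac{\iota+\phi_t}{\kappa\bar n_t}\Big).$$

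**Bound on the overfit.** A single $\phi_t$ may be large, because $U_t$ depends on the record. However, once the sequence of admissions and refreshes is fixed, a deleted record influences no later value function. The overfits at deletion times can then be integrated out one after another, and their sum is $\widetilde O(m)$. Since deletion times are random, they are representative of all times.

**Lemma 3.** Each pair $z$ is refreshed at most $3\iota$ times and satisfies $\sum_{t:z_t=z}1/\bar n_t\lesssim\iota$. Moreover, $\sum_t\phi_t/\bar n_t\lesssim\iota^3m$. Consequently, $\sum_te_t\lesssim\mathcal E$.

The proof uses the one-parameter leave-one-out family of Agarwal et al. (2020) and a union bound over schedules as in Zhang et al. (2024). Counting logs of resampling steps is an idea of Moser & Tardos (2010). To our knowledge, using random deletion to make these tools work in the presence of loops is new.

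**Bound on the excursions.** GROW treats the boundary of $\mathcal U$ as free. Leaving an enclosure would gain little even if it earned a prize $\kappa$. Frequent exits are therefore possible only if the Bellman errors are large.

**Lemma 4.** We have $G\lesssim F+\mathcal E$ and $\sum_zv(z)\lesssim K+G+\iota$. For each power of two $\theta\in[1/K,1]$, fix a smallest $(1+\kappa,\theta)$-enclosure $E$. Then
$$\kappa F\lesssim\theta K+n_0|E|+\mathcal E,\qquad \kappa\sum_{z\notin E\times\mathcal A}v(z)\lesssim\theta K+G+\iota .$$

These bounds are circular, since give-ups admit states and admitted states create errors. The threshold $n_0$ breaks the circle, because $m\le A(1+F/n_0)$. Summing over the scales gives the next result, from which Thm. 1 follows.

**Proposition 1.** Let $R$ be the larger of the number of forced give-ups and the maximum, over $k\le K$, of the regret of the first $k$ episodes divided by $J$. With $L=(1+\kappa)J$, for every power of two $\theta\in[1/K,1]$,
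$$R\lesssim\frac{\theta K}\kappa+\frac{\iota^4}{\kappa^4}\Big(\sup_{\theta\le\theta'\le1}\sqrt{\theta'N(L,\theta')AK}+N(L,\theta)A\Big).$$

Since the growth is finite, the regret is $o(K)$ in every countable SSP satisfying Asm. 1 and 2.

## 5. Relaxation of Assumptions

**Fixed tasks.** The upper bounds apply unchanged when the open sets are the same in all episodes, but the lower bound of Thm. 2 varies them. Let $\mathfrak R^{\rm fix}_M$ be the minimax regret when they may not vary. Call $M$ *efficiently learnable* if, for all $J\ge c_{\min}$ and $\varepsilon\in(0,1]$, some $K\le\mathrm{poly}(J/c_{\min},1/\varepsilon)$ has $\mathfrak R_M^{\rm fix}(J,K)\le\varepsilon JK$.

**Theorem 3.** Let $A\ge2$, and let $M$ have no transition into $\bar s$, so that $f$ alone determines where the goal is. For $L\ge c_{\min}$, $\theta\in(0,1]$, $J=16L/\theta$ and $1\le K\le\theta\sqrt{N(L,\theta)}/16$,
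$$\mathfrak R_M^{\rm fix}(J,K)\ge\theta JK/16 .$$
Moreover, $M$ is efficiently learnable if and only if $N(L,\theta)\le\mathrm{poly}(L/c_{\min},1/\theta)$.

**Relaxation of Asm. 2.** Suppose now that every episode must end at the goal, but that the agent can return to the start. No bound on the optimal value is then needed.

**Theorem 4.** Suppose that Asm. 1 holds, all actions are open, and $\mathcal A$ contains a known action leading to $s_0$ at cost $r$. Let $B=V^\star(s_0)+r<\infty$. There are an absolute constant $\theta_0>0$ and an algorithm, knowing neither $B$, $K$ nor the growth, whose regret with probability at least $1-\delta$ is
$$\widetilde O\big(B\,\Psi(4B,K)+BA\,N(4B,\theta_0)\big)\quad\text{for all }K.$$
Here $\widetilde O$ hides powers of $\log(KAN(4B,\theta_0)B/(c_{\min}\delta))$.

In particular, the goal is first reached at cost $\widetilde O(BA\,N(4B,\theta_0))$, which extends iterative deepening to unknown random dynamics. With $S$ states the regret is $\widetilde O(B\sqrt{SAK}+BSA)$. This is the form conjectured by Tarbouriech et al. (2021), obtained here for SSPs with a reset.

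## 6. Conclusion and Extensions

The cost of goal-oriented exploration is governed by how fast the environment grows around the start. One algorithm attains the resulting rate in every countable SSP. The lower bound matches it in each environment when the open actions vary. For a fixed task, our upper and lower bounds are only polynomially related. Natural next questions are *(1)* the exact fixed-task rate of each environment, and *(2)* the right powers of $\iota$ and $\kappa$, which we did not optimize.

## A. Proof of Lem. 1

By Markov's inequality, an $L$-affordable plan lasts more than $h=\lceil2L/(\theta c_{\min})\rceil$ steps with probability at most $\theta/2$. Starting from $E_0=\{s_0\}$, choose finite sets $E_{i+1}\supseteq E_i$ such that each pair in $E_i\times\mathcal A$ leads to $\mathcal S\setminus E_{i+1}$ with probability at most $\theta/(2h)$. Then $E_h$ is an enclosure.

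(a) Affordable plans stay within cost $L$ of $s_0$. Each such state is visited by the plan that follows a cheapest path to it and stops everywhere else.

(b) From any state, the plan lasts more than $\lceil2L\rceil$ steps with probability at most $1/2$. By the Markov property, it lasts more than $j\lceil2L\rceil$ steps with probability at most $2^{-j}$. Take the box of that radius around $s_0$, with $j=\lceil\log_2(1/\theta)\rceil$. ∎

## B. Two Martingale Inequalities

Let $\mathbb E_t$ denote expectation given the history before the outcome of step $t$. For $\mu\in(0,1]$, let $\psi_\mu(y)=\log(1+\mu y)/\mu$. On $y\ge0$ this function is increasing and 1-Lipschitz, and $y-\mu y^2/2\le\psi_\mu(y)\le y$.

**Lemma 5.** Each statement holds with probability at least $1-e^{-\iota}$, simultaneously over all initial segments of steps.

(a) If $X_t\in[0,H]$ is known after step $t$, then $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2H\iota$.

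(b) Let $Y_t\in[0,2]$ and $\alpha_t,\beta_t\ge0$ be known before step $t$, and $Y_t'\in[0,2]$ after it. If $\mathbb E_tY_t'\le Y_t+\alpha_t-\beta_t$, then
$$\sum_t\big[\psi_\mu(Y_t')-\psi_\mu(Y_t)\big]+\frac1{1+2\mu}\sum_t\beta_t\le\sum_t\alpha_t+\frac\iota\mu .$$

*Proof.* For (a), $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\big(\sum_t(\mathbb E_tX_t/2-X_t)/H\big)$ is a supermartingale. For (b),
$$\mathbb E_t\frac{1+\mu Y_t'}{1+\mu Y_t}\le1+\frac{\mu(\alpha_t-\beta_t)}{1+\mu Y_t}\le\exp\Big(\mu\alpha_t-\frac{\mu\beta_t}{1+2\mu}\Big).$$
So the product of the ratios, each divided by this exponential, is a supermartingale. Apply Ville's inequality in both cases. ∎

The lemma can be restricted to any predictable set of steps, by setting all terms to zero on the others.

## C. Proof of Lem. 2

**Contraction.** For $\eta\le1/2$ and $V$ with values in $[0,1]$, the partial derivatives of $\hat pV-\eta\mathrm{Var}_{\hat p}(V)$ are $\hat p(y)(1-2\eta(V(y)-\hat pV))$. They are non-negative and sum to 1. Hence $\hat pV-b(V)$ is monotone and 1-Lipschitz in the sup norm. The operator $\mathcal T$ defined by Eq. (1), which returns 0 outside $\mathcal U$, is thus a monotone contraction with factor $T/(T+1)$.

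**Concentration.** Give each pair $z$ a *tape* of i.i.d. draws from $p_z$, read in order as $z$ is played. The successive records of $z$ are consecutive disjoint blocks of its tape. A record is determined by its size $n$ and the step at which its first entry is read. Given the history before that step, the unread part of the tape is i.i.d.

We use Bernstein's inequality and Thm. 10 of Maurer & Pontil (2009). The latter says that, for $n\ge2$ i.i.d. variables in $[0,1]$, the square root of the unbiased sample variance is within $\sqrt{2\iota/(n-1)}$ of the standard deviation, with probability at least $1-2e^{-\iota}$. So, outside an event of probability $4T^3e^{-\iota}$, every non-empty record and every $k$ satisfy
$$|(\hat p-p)V_k^\star|\le\sigma\sqrt{2\iota/n}+\iota/n,\qquad|\hat\sigma-\sigma|\le3\sqrt{\iota/n}.\tag{3}$$
Here $\sigma$ and $\hat\sigma$ are the standard deviations of $V_k^\star$ under $p$ and $\hat p$.

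**Optimism.** By Eq. (3), $(\hat p-p)V_k^\star\le2\hat\sigma\sqrt{\iota/n}+6\iota/n$. This is at most $b(V_k^\star)$, since $\eta\hat\sigma^2+\iota/(\eta n)\ge2\hat\sigma\sqrt{\iota/n}$ and $3\iota/(\eta n)\ge6\iota/n$. Hence $\mathcal TV_k^\star\le V_k^\star$, and iterating $\mathcal T$ gives $V\le V_k^\star$.

**Bellman error.** Drop the index $t$. For $n=0$ the error is at most $1\le e_t$. For $n\ge1$, we have $V(s)=Q(z)$, so the error is at most
$$(p-\hat p)V+b(V)+1/n=(p-\hat p)V^\star+\hat p\tilde U+b(V)+1/n .$$
Let $w=\mathrm{Var}_{\hat p}(V)^{1/2}$, so that $w\le\hat\sigma+(\hat p\tilde U^2)^{1/2}$. Taking $1/\eta=2+w\sqrt{n/(4\iota)}$ gives
$$b(V)\le4w\sqrt{\iota/n}+\frac{8\iota}n\le4\hat\sigma\sqrt{\iota/n}+\lambda\hat p\tilde U^2+\frac{4\iota}{\lambda n}+\frac{8\iota}n .$$
By Eq. (2), $\hat p\tilde U+\lambda\hat p\tilde U^2\le3\lambda\mathrm{Var}_p(U)+\phi/(\lambda n)$. Eq. (3) bounds the remaining terms. ∎

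## D. Proof of Lem. 3

**Step 1: number of refreshes.** If a pair is played forever, its record sizes $\ell_0=0,\ell_1,\dots$ form a Markov chain. The size $\ell_{j+1}$ is geometric with parameter $\rho=1/(36(\ell_j+1))$. Splitting at $1/\rho$,
$$\mathbb E[\ell_{j+1}^{-1/2}\mid\ell_j]\le\rho\sum_{\ell\le1/\rho}\ell^{-1/2}+\sqrt\rho\le3\sqrt\rho=\tfrac12(\ell_j+1)^{-1/2}.$$
Thus $\mathbb P(\ell_{3\iota}\le T)\le\sqrt{T+1}\,2^{-3\iota}\le e^{-\iota}$. Outside this event the pair has at most $3\iota$ refreshes.

Let $\xi_t$ indicate a refresh at step $t$, so that $\mathbb E_t\xi_t=1/(36\bar n_t)$. Lem. 5(a) gives $\sum_{t:z_t=z}1/\bar n_t\lesssim\iota$. We take a union bound over the at most $T$ played pairs, indexed by order of first play.

**Step 2: logs.** A *log* is a finite sequence of instructions, applied starting from $\mathcal U=\{s_0\}$ and empty records, with at most $T$ admissions. An instruction has one of two forms:

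- admit a state $x$ such that $p_z(x)\ge e^{-\iota}$ for some $z\in\mathcal U\times\mathcal A$;
- in episode $k\le K$, replace the record of $z\in\mathcal U\times\mathcal A$ by the next $\ell\in\{1,\dots,T\}$ entries of its tape.

The set of logs depends on $p$ but not on the tapes. Each instruction has at most $A(T+1)(e^\iota+T^2)\le e^{2\iota}$ choices.

The refreshes and admissions of the actual run form a log, outside an event of probability $T^2e^{-\iota}$. Indeed, $n_0\ge2$, so a state is admitted only after a step that leads to a previously seen state. Each step has probability at most $Te^{-\iota}$ of leading to a previously seen $x$ with $p_t(x)<e^{-\iota}$.

**Step 3: one refresh of a fixed log.** Consider a refresh of $z$ in episode $k$. Let $I$ be the block it deletes, and let $V$ solve Eq. (1) just before it. Its *score* is the overfit of $I$ on $V_k^\star-V$. We claim that
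$$\mathbb E\big[e^{\text{score}}\mid\text{all tape entries outside }I\big]\le e^\iota.\tag{4}$$

First fix a function $U$. We have $|\lambda\tilde U|\le1/4$, and $e^{x+x^2}\le1+x+3x^2$ for $|x|\le1/4$. So the exponential of each summand in Eq. (2) has mean at most 1, and $\mathbb Ee^\phi\le2$. Also, changing $U$ by $\varepsilon$ in sup norm changes each summand by at most $(2\lambda+32\lambda^2)\varepsilon\le\varepsilon$.

For $u\in[0,1]$, let $V^u$ solve Eq. (1) with $Q(z)$ replaced by the constant $u$. This function does not depend on $I$. It is 1-Lipschitz in $u$, because
$$\|V^u-V^{u'}\|_\infty\le\max\Big\{|u-u'|,\ \tfrac T{T+1}\|V^u-V^{u'}\|_\infty\Big\}.$$
By uniqueness of fixed points, $V=V^u$ for $u=\min\{1,Q(z)\}$. Rounding $u$ to a multiple of $1/T$ changes the overfit by at most 1. The left side of Eq. (4) is therefore at most $2e(T+1)\le e^\iota$.

**Step 4: all refreshes of all logs.** Fix a log with $j$ instructions, and let $I_1,I_2,\dots$ be the blocks it deletes, in order. Their positions are deterministic and disjoint. The $i$-th score does not depend on $I_1,\dots,I_{i-1}$, since these were deleted earlier.

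Integrate out $I_1$, which appears only in the first score, then $I_2$, and so on. By Eq. (4), the exponential of the total score has mean at most $e^{\iota j}$. So the total score exceeds $4\iota j$ with probability at most $e^{-3\iota j}$. There are at most $e^{2\iota j}$ logs of length $j$. Hence, outside an event of probability $2e^{-\iota}$, every log has total score at most $4\iota$ times its length.

**Step 5: from refresh times to all times.** The actual log has length $j_0\le\min\{4\iota m,2T\}$, so $\sum_t\xi_t\phi_t\le4\iota j_0$. For any $t$, the actual log before step $t$, followed by a refresh of $z_t$, is also a log. Hence $\phi_t\le4\iota(j_0+1)$.

The quantity $\phi_t$ is known before step $t$. Apply Lem. 5(a) to $X_t=\xi_t\min\{\phi_t,H\}$ for each $H=4\iota j$ with $1\le j\le2T+1$. The choice $j=j_0+1$ yields
$$\sum_t\frac{\phi_t}{36\bar n_t}\le8\iota j_0+8\iota^2(j_0+1)\lesssim\iota^3m .$$
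By Cauchy–Schwarz and Step 1, $\sum_{t:z_t=z}\sigma_t\sqrt{\iota/\bar n_t}\lesssim\iota\sqrt{v(z)}$. Thus $\sum_te_t\lesssim\mathcal E$. Since $T\ge3$, the failure probability is at most $(T^2+4T+3)e^{-\iota}\le T^3e^{-\iota}$. ∎

## E. Proof of Lem. 4

When we apply Lem. 5(b) to a function $Y$, the variables $Y_t$ and $Y_t'$ are its values at $s_t$ and at the next state. Let $\Gamma\le F$ be the sum of $V_k^\star(x)$ over the episodes $k$ that end by rule 1, where $x$ is the last state.

**Step 1: gaps.** Consider the steps at which the conclusions of Lem. 2 hold. They form a predictable set, which contains all steps under Eq. (3). At such a step $U_t\in[0,1]$, and
$$p_tU_t-U_t(s_t)\ge g_t-3\lambda\mathrm{Var}_{p_t}(U_t)-e_t.$$
For $Z_t=U_t+6\lambda U_t^2$,
$$p_tZ_t-Z_t(s_t)=\big(p_tU_t-U_t(s_t)\big)\big(1+6\lambda(p_tU_t+U_t(s_t))\big)+6\lambda\mathrm{Var}_{p_t}(U_t)\ge g_t-2e_t,$$
because the second factor lies in $[1,2]$. Lem. 5(b) with $Y=2-Z_t$ and $\mu=\lambda$ gives
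$$\frac G{1+2\lambda}\le2\sum_te_t+\frac\iota\lambda+\sum_t\big[\psi_\lambda(Y_t)-\psi_\lambda(Y_t')\big].$$

Cut the episodes after each refresh. On each piece the function $Z_t$ is fixed, so the last sum telescopes to at most $Z_t(x)$, where $x$ is the last state of the piece. At most $3\iota m+1$ pieces end by a refresh or by rule 2, and each contributes at most 2. For the others:

- at the goal, $Z_t(x)=0$;
- under rule 3, $V_t(x)=1$, so $Z_t(x)=0$;
- under rule 1, $Z_t(x)\le V_k^\star(x)+6\lambda$.

With Lem. 3 we obtain
$$G\le\Gamma+9\lambda F+C\mathcal E,\tag{5}$$
and in particular $G\lesssim F+\mathcal E$.

**Step 2: a potential for $E$.** Modify episode $k$ so that entering $\mathcal S\setminus E$ ends it with terminal cost $-\kappa$. Let $V_{k,E}$ be the optimal value, equal to $-\kappa$ on $\mathcal S\setminus E$. Adding $\kappa$ to all terminal costs makes this a finite SSP with positive costs. It therefore has a stationary deterministic policy $\pi$ that is optimal from every state (Bertsekas & Tsitsiklis, 1991).

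We have $-\kappa\le V_{k,E}\le V_k^\star\le1$. So $\pi$, viewed as a plan that stops on giving up or leaving $E$, is $(1+\kappa)$-affordable. It thus leaves $E$ with probability at most $\theta$. Following $\pi$ in the real problem and giving up on exit shows that $V_k^\star(s_0)\le V_{k,E}(s_0)+2\theta$.

The inequality $V_{k,E}(s)\le c(s,a)+p_{s,a}V_{k,E}$ holds for all open actions at all states. Inside $E$ it follows from the Bellman equation, and outside $E$ the left side is the minimum possible value. Hence $W_k=V_k^\star-V_{k,E}$ takes values in $[0,2]$ and satisfies
$$W_k(s_0)\le2\theta,\qquad W_k=V_k^\star+\kappa\ \text{ on }\mathcal S\setminus E,\qquad p_tW_k\le W_k(s_t)+g_t$$
at every step $t$ of episode $k$.

**Step 3: give-ups.** Apply Lem. 5(b) to $W_k$ with $\mu=\lambda$, and telescope over each episode. A use of rule 1 at $x\notin E$ contributes at least $V_k^\star(x)+\kappa-2\lambda$. Rule 1 is used at most $n_0|E|$ times inside $E$. Therefore
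$$\Gamma+(\kappa-2\lambda)F\le2n_0|E|+2\theta K+G+\iota/\lambda .$$
Substituting Eq. (5) cancels $\Gamma$. Since $\kappa-11\lambda=\kappa/2$, we get $\kappa F\lesssim\theta K+n_0|E|+\mathcal E$.

**Step 4: variances.** Let $X$ be the number of episodes that visit $\mathcal S\setminus E$. Apply Lem. 5(b) to $W_k$ with $\mu=1$, on the steps up to the first exit of each episode. Since $\psi_1(\kappa)\ge\kappa/2$, this gives $\kappa X/2\le2\theta K+G+\iota$.

The function $h(y)=2y-y^2$ is increasing and 2-Lipschitz on $[0,1]$, and $p_tV_t^\star\le V_t^\star(s_t)+g_t$. So $Y=h\circ V_t^\star$ satisfies
$$p_tY=h(p_tV_t^\star)-\sigma_t^2\le Y(s_t)+2g_t-\sigma_t^2 .$$
Apply Lem. 5(b) with $\mu=1$ on the steps after the first exit of each episode. This gives $\sum_{z\notin E\times\mathcal A}v(z)\le3(X+2G+\iota)$. Applied on all steps, it gives $\sum_zv(z)\le3(K+2G+\iota)$. ∎

## F. Proof of Prop. 1 and Thm. 1

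**Summing over scales.** Write $\theta=2^{-j_*}$, and let $E_j$ be the enclosure of Lem. 4 at level $2^{-j}$, for $0\le j\le j_*$. There are at most $\iota$ levels. Put
$$N=|E_{j_*}|,\qquad\Phi=\max_j\sqrt{2^{-j}|E_j|AK}\ge\sqrt K,\qquad H=\theta K+G+F+\iota .$$

Assign each admitted pair to the first $j$ for which $E_j$ contains its state. Pairs assigned to $j\ge1$ lie outside $E_{j-1}$. By Lem. 4, the pairs assigned to any $j\ge0$ have total variance at most $C(2^{-j}K+G+\iota)/\kappa$. The at most $m$ unassigned pairs have total variance at most $CH/\kappa$. By Cauchy–Schwarz,
$$\mathcal E\lesssim\kappa^{-1/2}\big(\iota^2\Phi+\iota^2\sqrt{NAH}+\iota\sqrt{mH}\big)+\iota^3m/\kappa .$$
Lem. 4 also gives $H\lesssim(\theta K+n_0N+\mathcal E)/\kappa$. Solving for $H$,
$$H\le C_1\Big(\frac{\theta K+n_0N}\kappa+\frac{\iota^2\Phi}{\kappa^{3/2}}+\frac{\iota^4NA+\iota^3m}{\kappa^3}\Big),$$
where $C_1\ge1$ does not depend on $n_0$. Choose $C_0=2C_1$. Since $m\le A+AH/n_0$, the term in $m$ is at most $C_1\iota^3A/\kappa^3+H/2$. Hence
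$$H\lesssim\theta K/\kappa+\kappa^{-4}\iota^4(\Phi+NA).\tag{6}$$

**From gaps to regret.** Apply Lem. 5(b) to $V_t^\star$ with $\alpha_t=g_t$, $\beta_t=c(z_t)$ and $\mu=K^{-1/2}$. Let $D_k\le3K$ be the cost of the steps of the first $k$ episodes, and let $x_i$ be the last state of episode $i$. For all $k$,
$$D_k+\sum_{i\le k}\big(V_i^\star(x_i)-V_i^\star(s_0)\big)\le G+8\iota\sqrt K.\tag{7}$$
The regret of these episodes is the left side plus $1-V_i^\star(x_i)$ for each give-up. By optimism, voluntary give-ups add nothing.

If rule 2 is ever used, then $D_K>2K$, and Eq. (7) gives $K\le G+8\iota\sqrt K$. So in all cases there are at most $F+G+8\iota\sqrt K$ forced give-ups. Thus $R\lesssim H+\iota\Phi$, and Eq. (6) proves Prop. 1.

Lem. 5(b) was used at most $3(\log_2K+1)+3\le T^3$ times. The total failure probability is at most $6T^3e^{-\iota}\le\delta$.

**Choice of $\theta$.** Let $\Psi=\Psi(L,K)$. If $\Psi=K$, use $R\le4K$. Otherwise, let $\theta$ be the smallest power of two above $\Psi/K$, so that $1/K<\theta\le1$ and $\theta K\le2\Psi$. For $\theta'\ge\theta$ we have $\theta'K>\Psi$, so the definition of $\Psi$ forces $\sqrt{\theta'N(L,\theta')AK}\le\Psi$. In particular, $N(L,\theta)A\le\Psi^2/(\theta K)\le\Psi$. Hence
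$$R\lesssim\kappa^{-4}\iota^4\Psi,\tag{8}$$
which proves Thm. 1. ∎

## G. Proof of Thm. 2

**Upper bound.** A plan of $M_f$ becomes a plan of $M$ when finishing is replaced by stopping. So adding the dead end to an enclosure of $M$ gives one of $M_f$. As $M_f$ has $2A$ actions, its $\Psi$ is at most twice that of $M$. Apply Thm. 1, and bound the regret by $4JK$ on the failure event.

For the lower bound, set $J=1$, $L=1-\kappa$ and $\varphi(w)=\min\{w,\sqrt{Aw}\}$.

**Step 1: from plans to regret.** Take any $L$-affordable plans $\pi_1,\dots,\pi_K$. Let $\nu_k(x)$ be the probability that $\pi_k$ stops at $x$, and let $w_x=\sum_k\nu_k(x)$. We show that
$$\mathfrak R_M\ge\frac\kappa{64}\sum_x\varphi(w_x).\tag{9}$$

In episode $k$, open only the finishing actions where $\pi_k$ stops, and only $\pi_k(s)$ elsewhere. For each $x$, draw a good finishing action uniformly and independently. It fails with probability $(1-\varepsilon_x)\kappa/4$, where $\varepsilon_x=\frac14\min\{1,\sqrt{A/w_x}\}$. The other finishing actions fail with probability $\kappa/4$.

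Then $V_k^\star\le L+c_{\min}+\kappa/4\le1-\kappa/2$ on $\mathcal S$. So giving up in $\mathcal S$ has gap at least $\kappa/2$, and a bad finishing action at $x$ has gap $\varepsilon_x\kappa/4$. We may assume that the learner has finite expected cost. Its expected regret then equals its expected total gap, by optional stopping.

Draw the whole path of each $\pi_k$ in advance. Let $n_x$ be the number of paths that stop at $x$, and $Y_x$ the number of plays of the good action there. The total gap is at least $\sum_x(n_x-Y_x)\varepsilon_x\kappa/4$.

Condition on the paths and on the good actions at the other states. As in Auer et al. (2002), compare with the instance that has no good action at $x$. Each play of the good action contributes Kullback–Leibler divergence at most $\varepsilon_x^2/2$. Pinsker's inequality, averaged over the $A$ choices, bounds the conditional mean of $Y_x$ by
$$\frac{n_x}A+\frac{n_x\varepsilon_x}2\sqrt{\frac{n_x}A}.$$
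Since $n_x$ is a sum of independent Bernoulli variables, $\mathbb En_x^{3/2}\le(\mathbb En_x\,\mathbb En_x^2)^{1/2}\le w_x\sqrt{1+w_x}$. Also, $\varepsilon_x\sqrt{(1+w_x)/A}\le1/2$. Hence $\mathbb E[n_x-Y_x]\ge w_x/4$, which proves Eq. (9).

**Step 2: choice of the plans.** Fix $\theta$, and let $N=N(L,\theta)$ and $b=\max\{1,\theta K/N\}$. Given $\pi_1,\dots,\pi_{k-1}$, let $E_k=\{x:\sum_{i<k}\nu_i(x)\ge b\}$.

If $s_0\notin E_k$ or $|E_k|\ge N$, let $\pi_k$ stop everywhere. Otherwise $E_k$ is too small to be an enclosure, so some affordable plan leaves it with probability above $\theta$. Let $\pi_k$ be this plan, modified to stop outside $E_k$. It remains affordable.

We claim that $\sum_x\min\{w_x,2b\}\ge\theta K$. If some $|E_k|\ge N$, the sum is at least $Nb\ge\theta K$. Otherwise, each plan puts mass at least $\theta$ on states whose load is below $b$. These loads stay below $b+1\le2b$, so each plan raises the sum by at least $\theta$.

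By concavity of $\varphi$ and $A\ge2$,
$$\sum_x\varphi(w_x)\ge\theta K\,\frac{\varphi(2b)}{2b}\ge\min\big\{\theta K,\sqrt{\theta NAK/2}\big\}.$$
Combine this with Eq. (9) and take the supremum over $\theta$. ∎

## H. Proof of Thm. 3

Let $N=N(L,\theta)$ and $n=\lfloor\sqrt N\rfloor$, so that $K/n\le\theta/8$ and $n\ge8$. Set $E_1=\{s_0\}$. For $i=1,\dots,n$, we will have $|E_i|\le1+(n-1)n<N$. So some $L$-affordable plan $\pi_i$, stopping on exit from $E_i$, exits with probability above $\theta$. Let $X_i$ consist of its $n$ likeliest exit states, or all of them if there are fewer, and set $E_{i+1}=E_i\cup X_i$. The sets $X_i$ are disjoint.

**Case 1: each $\pi_i$ stops in $X_i$ with probability at least $\theta/2$.** Open all actions and draw $i$ uniformly. Let finishing always succeed on $X_i$ and always fail elsewhere. Then $V^\star(s_0)\le2L+(1-\theta/2)J=(1-3\theta/8)J$.

Until its first success, the learner behaves as in the instance where finishing always fails. There it tries at most $K$ of the sets $X_i$. So it ever succeeds with probability at most $K/n\le\theta/8$. An episode without success costs at least $J$. The expected regret is thus at least $\theta JK/4$.

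**Case 2: some $\pi_i$ stops in $X_i$ with probability below $\theta/2$.** Its other exit states have total probability above $\theta/2$, and each has probability at most $1/n$. Open only the actions of $\pi_i$, and the finishing actions where it stops. At each state, let one uniformly random finishing action always succeed and the others always fail. Then $V^\star(s_0)\le2L=\theta J/8$.

In each episode, the path of $\pi_i$ stops at a state where no earlier path stopped with probability at least $(\theta/2)(1-K/n)\ge7\theta/16$. The learner then pays at least $J$ with probability at least $1/2$. The expected regret is at least $(7/32-1/8)\theta JK\ge\theta JK/16$.

**Equivalence.** If $M$ is efficiently learnable, take $J=16L/\theta$ and $\varepsilon=\theta/32$. The lower bound shows that $\theta\sqrt{N(L,\theta)}/16$ is at most polynomial in $L/c_{\min}$ and $1/\theta$.

Conversely, apply Prop. 1 to $M_f$ with $\kappa=1$, $\delta=\varepsilon/8$, and $\theta$ a power of two that is a small constant fraction of $\varepsilon$. Then $K=\widetilde O(AN(2J,\theta)/\varepsilon^2)$ episodes suffice. ∎

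## I. Proof of Thm. 4

Start with $J=r$ and $n=1$. In run $i$, start a fresh copy of GROW for $n$ episodes, with penalty $J$, slack $\kappa=1$ and confidence $\delta/(2i^2)$. When the copy gives up, play the reset action and tell the copy that a new episode begins. After a voluntary give-up, end the run and double $J$. If the copy completes its $n$ episodes without one, double $n$.

With probability at least $1-\delta$, Lem. 2, Prop. 1 and Eq. (8) hold in all runs. We work on this event.

**Bound on $J$.** The optimal value $V_J^\star$ with penalty $J$ satisfies $V_J^\star\le V^\star\le B$. By optimism, a voluntary give-up implies $J\le B$. So $J\le2B$ throughout, and at most $\log_2(2B/r)$ runs end in this way.

**Bound on $n$.** Let $\theta_0$ be a power of two for which the first term in Prop. 1, including its constant, is at most $n/4$. Let $N_0=N(4B,\theta_0)$. There is $n_1=\widetilde O(N_0A)$ such that every run with $n\ge n_1$ has at most $n/2$ forced give-ups. If such a run is completed, it reaches the goal at least $n/2$ times. Hence $n\le\max\{4K,2n_1\}$ until the goal has been reached $K$ times, and the number of runs is logarithmic.

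**Regret of a run.** Suppose that the copy has completed $n'$ episodes, of which $q$ reached the goal, so that $n'\le q+R+1$. Since $r\le J$, the real cost is at most the copy's cost, which is at most
$$n'V_J^\star(s_0)+JR\le qV^\star(s_0)+B(3R+1).$$
By Eq. (8), $R=\widetilde O(\Psi(4B,n))$. Finally, $\Psi(4B,n)\le\max\{4\Psi(4B,K),2n_1\}$. Summing over the runs proves the theorem. ∎
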